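# Unknown signal magnitude and an asymptotically complete class of multiple testing procedures under sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the sparse normal scale mixture, the Benjamini and Hochberg procedure attains the risk of the Bayes oracle when its level is matched to the signal magnitude $u$. We ask how much of this tuning can be left to the data. We show that the false discovery rate level can be learned, and that exactly one parameter cannot: the probability $\varepsilon$ of making a rejection when there are no signals. We construct explicit rules $G_\varepsilon$ such that every multiple testing rule is dominated by one of them, up to a factor $1+O(1/\sqrt{\log(1+u)})$ in risk. This holds for any number of tests $m$, simultaneously for all $u$ and all proportions of signals $p\le 1/2$. A rule with no tuning parameter is asymptotically optimal up to $u\approx e^{2mp}$, and the exponent is sharp among rules which adapt to all levels of sparsity. We also find the sharp boundary for adaptation when $mp\to\infty$, and the exact price of not knowing $u$ when $mp$ has a finite positive limit.

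## 1. Introduction

The Benjamini and Hochberg procedure (BH, [2]) adapts to an unknown proportion $p$ of true signals, but its user must still choose the false discovery rate (FDR) level $\alpha$. Bogdan, Chakrabarti and Ghosh [5] studied this choice by comparing BH with the Bayes oracle in a normal scale mixture. They found that a good level is of order $1/(\delta\sqrt u)$, where $\delta$ is the ratio of losses and $u$ is the signal magnitude. The losses are chosen by the statistician, but $u$ is no better known than $p$.

Most later work concerns the verge of detectability, where the limiting power of the oracle lies strictly between zero and one. For fixed losses, $u$ is then of order $\log(1/p)$ and need not be estimated. This is the setting of [4], of the convergence rates in [12], of the analysis of the horseshoe prior in [8], and of the recent results on a step-down procedure in [11]. Stronger signals are covered in [10], but there the order of $u$ is given by a known sample size $n$, and the level is set to about $n^{-1/2}$. Adaptive procedures and rates for large signals are studied in [1], against a minimax benchmark rather than the Bayes oracle.

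In this paper we ask which risk functions can be attained when neither $p$ nor the order of $u$ is known. One might expect no difficulty as soon as $mp\to\infty$, since both parameters can then be estimated consistently. This is false, and the obstruction can be described completely.

We first run BH at a level roughly reciprocal to the mean size of its own discoveries. This rule matches the oracle except on the event that there are no signals (Theorem 1). We then precede it by a test of the complete null hypothesis, whose size is governed by a number $\varepsilon$. Our main result (Theorem 2) is that the resulting rules $G_\varepsilon$ form an approximately complete class. If $\psi$ is any rule and $\varepsilon$ is its probability of making a rejection under the complete null, then the Bayes risks satisfy
$$R(G_\varepsilon)\le R(\psi)+O\!\left(\frac{mp}{\sqrt{1+u}}\right)\qquad\text{for all }p\le 1/2,\ u>0,$$
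with an absolute constant. The remainder is negligible compared with the risk of the oracle whenever $u\to\infty$. Questions about first-order adaptation therefore reduce to the choice of one number, and Theorems 3 and 4 answer them with exact constants.

Several of our tools are classical. A preliminary global test is the idea behind Fisher's protected comparisons. For tests based on mixtures of likelihood ratios see [13], and for the expected number of false rejections of BH see [9]. Our impossibility results follow the logic of constrained risk inequalities [6] and of Stein's lemma. Exact complete classes for fixed vectors of means, described through Bayes rules, are given in [7]. Our class is approximate, but it has only one parameter.

Section 2 introduces the model. Section 3 treats BH with an estimated level, and Section 4 contains the complete class theorem. In Section 5 we derive the limits of adaptation. Section 6 is a discussion.

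## 2. Statistical model

We use the model of [5], with the noise variance scaled to one. Let $\nu_1,\dots,\nu_m$ be independent Bernoulli$(p)$ variables. Given them, let $X_i\sim N(0,1+u\nu_i)$ be independent. We test $H_{0i}:\nu_i=0$, and call $i$ a *signal* if $\nu_i=1$. A rule $\psi$ which makes $V$ false rejections and misses $T$ signals has risk
$$R(\psi)=\delta\,EV+ET .$$
Throughout, $m\ge1$, $0<p\le1/2$, $u>0$, and $\delta\ge1$ is known. Put
$$Y_i=|X_i|,\quad s=mp,\quad w=\sqrt{1+u},\quad f=\frac{1-p}{p},\quad v=uf^2\delta^2,\quad N=\sum_i\nu_i .$$

We write $P_0$ for the law under the complete null and $E[U;A]$ for $E(U1_A)$. In Sections 2–4 all constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute, except in hypotheses on parameter sequences. The letter $Z$ denotes a standard normal variable, with density $\phi$ and upper tail $\bar\Phi$. The density of $w|Z|$ is at most $1/w$, and for $t>0$
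$$2\bar\Phi(t)\le e^{-t^2/2},\qquad \frac{\phi(t)}{1+t}\le\bar\Phi(t)\le\frac{\phi(t)}t .$$

The likelihood ratio for one coordinate is $\ell(y)=\ell_w(y)=w^{-1}e^{\rho y^2/2}$, where $\rho=1-w^{-2}$. The Bayes oracle rejects $H_{0i}$ when $Y_i>c$, where $\ell(c)=\delta f$. With $z=c/w$ this gives
$$\delta(1-p)\phi(c)=\frac{p\,\phi(z)}{w},\qquad c^2=\frac2\rho\log(\delta fw)\ge\max\{1,\,2\log(fw)\}. \tag{2.1}$$
Its type II error is $t_2=P(|Z|\le z)$ and its power is $D=1-t_2$. By (2.1), the type I component of its risk $R_{opt}$ is at most $2s\phi(z)/(wc)$. Hence
$$0\le R_{opt}-st_2\le\frac sw,\qquad R_{opt}\asymp s\min\Big\{1,\frac cw\Big\},\qquad \frac sw\lesssim\frac{R_{opt}}{\sqrt{\log(1+u)}}. \tag{2.2}$$

**Definition.** A sequence of rules is *asymptotically optimal* along a sequence of parameters if $R/R_{opt}\to1$. The *null level* of a rule is its probability under $P_0$ of making at least one rejection.

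Assumption (A) of [5] is that $u\to\infty$, $v\to\infty$ and $(\log v)/u\to C\in[0,\infty)$. The verge of detectability is the case $C>0$.

## 3. The Benjamini and Hochberg procedure with an estimated level

Let
$$h(y)=(y+4)\log^2(y+4),\qquad \alpha(y)=\frac1{\delta h(y)},\qquad \alpha_0=\frac1{h(0)}<0.131 .$$
On $[0,\infty)$ the function $h$ is increasing, both $h$ and $1/h$ are convex, and
$$\int_0^\infty\frac{dy}{h(y)}<1,\qquad h(ty)\le t^3h(y)\quad\text{for }t\ge1. \tag{3.3}$$

Let $Y_{(1)}\ge\dots\ge Y_{(m)}$ be the ordered absolute values and $P_{(k)}=2\bar\Phi(Y_{(k)})$ the ordered p-values. Let $\bar Y_k$ be the mean of $Y_{(1)},\dots,Y_{(k)}$. The rule $S$ rejects the hypotheses with the $\hat k$ smallest p-values, where
$$\hat k=\max\Big\{k:\ P_{(k)}\le\frac{k\,\alpha(\bar Y_k)}m\Big\},\qquad\max\emptyset=0. \tag{3.4}$$
Since $\alpha(\bar Y_k)$ increases with $k$, the rule $S$ coincides with BH at the level $\alpha(\bar Y_{\hat k})$ whenever $\hat k\geq1$.

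We bound the two components of its risk separately.

**Lemma 1** *The rule $S$ satisfies:*

*(i) $\delta E[V;N\ge1]\lesssim s/w$, and $E(\hat k\mid N)\lesssim N$ on $\{N\ge1\}$;*

*(ii) $E_0(\hat k\mid X_i)\le2$ for every $i$;*

*(iii) $\delta E_0\hat k\lesssim1/\sqrt{\log 2m}$.*

**Proof.** Among at most $m$ independent uniform variables, the $j$-th smallest is below $t$ with probability at most $(mt)^j/j!$. We use this in all three parts.

(i) Condition on the labels and on the values of the signals. Suppose there are $n\ge1$ signals, with mean absolute value $\bar y$. If $V=j\ge1$, then $\hat k\le n+j\le m$ and $\bar Y_{\hat k}\ge\bar Y_{n+j}\ge n\bar y/(n+j)$. Therefore the $j$-th smallest null p-value is at most
$$\frac{n+j}{m}\,\alpha\Big(\frac{n\bar y}{n+j}\Big).$$
For $j\le n$ this is at most $16n\alpha(\bar y)/m$, by (3.3). Thus the conditional mean of $V1\{V\le n\}$ is at most $16n\alpha(\bar y)$.

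For $j>n$ it is at most $2j\alpha_j/m$, where $\alpha_j=\alpha(\bar y/2j)\le\min\{\alpha_0,8j^3\alpha(\bar y)\}$. The conditional probability of $V=j$ is then at most
$$(2e\alpha_j)^j\lesssim j^3(3/4)^j\alpha(\bar y).$$
Summing over $j$, the conditional mean of $V$ is $O(n\alpha(\bar y))$. This proves the second claim. By convexity, $n\alpha(\bar y)\le\sum_i\nu_i\alpha(Y_i)$. By (3.3), $E\alpha(w|Z|)\le1/(\delta w)$. The first claim follows.

(ii) If exactly $j\geq 1$ hypotheses other than $H_{0i}$ are rejected, their p-values are at most $(j+1)\alpha_0/m$. Given $X_i$, this has probability at most $((j+1)\alpha_0)^j/j!\le(e\alpha_0)^j$. Hence $E_0(\hat k\mid X_i)\le1+\sum_j j(e\alpha_0)^j\le2$.

(iii) The event $\hat k=j$ implies $P_{(j)}\le j\alpha_0/(\delta m)$, so it has probability at most $(e\alpha_0)^j/\delta$. If $j\le\sqrt m$, it also implies $2\bar\Phi(Y_{(j)})\le m^{-1/2}$, and hence $h(\bar Y_j)\gtrsim\sqrt{\log2m}$. Inserting this in (3.4) improves the bound to $O\big((e\alpha_0)^j/(\delta\sqrt{\log2m})\big)$. Multiply by $j$ and sum over the two ranges. □

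**Lemma 2** *The expected number of signals with $Y_i>c$ which $S$ does not reject is $O(s/w)$.*

**Proof.** Condition on $\nu_1=1$ and $Y_1=x>c$. The rank $r$ of $Y_1$ is one plus a Binomial$(m-1,q)$ variable, where $q=P(Y_2\ge x)\ge2p\bar\Phi(x/w)$. In particular $E(1/r)\le1/(mq)$.

Given $r$, the $r-1$ larger values have the law of $Y_2$ given $Y_2\ge x$. This law is stochastically smaller than that of $x+w|Z|$, because $P(|Z|>a+b)\le P(|Z|>a)P(|Z|>b)$ for $a,b\geq0$. Convexity and (3.3) give
$$E\big(h(\bar Y_r)\mid r\big)\le Eh(x+w|Z|)\lesssim h(w)(1+x/w)^3 .$$

If $H_{01}$ is not rejected, then $2m\delta\bar\Phi(x)h(\bar Y_r)/r>1$. By Markov's inequality, the conditional probability of this event is at most a constant times
$$\frac{\delta\,\bar\Phi(x)\,h(w)(1+x/w)^3}{p\,\bar\Phi(x/w)} .$$
Multiply by the density $2\phi(x/w)/w$ of $Y_1$ and put $x=c+t$. By the normal tail bounds and (2.1), the product is at most a constant times
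$$\frac{\delta\phi(x)}p\,\frac{h(w)}w\,(1+x/w)^4\ \lesssim\ \frac{\phi(z)(1+z)^4}{w}\,c^4(1+t)^4e^{-ct}.$$
Here we used $h(w)/w\lesssim c^4$. Since $c\ge1$, the integral over $t\ge1$ is $O(1/w)$. The remaining range $c<Y_1\le c+1$ has probability at most $1/w$. Multiplying by $s$ completes the proof. □

**Theorem 1** *For all values of the parameters,*
$$R(S)\le R_{opt}+O\Big(\frac sw+\frac{e^{-s}}{\sqrt{\log2m}}\Big).$$
*In particular, $S$ is asymptotically optimal whenever $u\to\infty$, $\liminf mp>0$ and $u=O(e^{2mp}\log m)$.*

**Proof.** Lemma 2 gives $ET\le st_2+O(s/w)$. Split $\delta EV$ according to whether $N\ge1$ or $N=0$. Then apply Lemma 1(i) and (iii), with $P(N=0)\le e^{-s}$. Under the stated conditions the whole remainder is $O(s/w)$, which is $o(R_{opt})$ by (2.2). □

**Remark 1.** For fixed $\delta$, the single rule $S$ is thus optimal on the verge of detectability for every $p=m^{-\beta}$ with $0<\beta\le1$. For $\beta<1$ it is also optimal for all stronger signals up to $u=\exp(2m^{1-\beta})$.

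## 4. A complete class of multiple testing rules

Let $L_{p,w}=\prod_i\{1-p+p\ell_w(Y_i)\}$ be the likelihood ratio with respect to $P_0$. Define
$$B=\int_0^1\!\!\int_1^\infty L_{p',w'}\ \frac{dw'}{w'\log^2(ew')}\ \frac{dp'}{p'\log^2(e/p')} .$$
Both weights are probability densities, so $E_0B=1$.

**Definition.** For $\varepsilon\in[0,1]$, the rule $G_\varepsilon$ makes the same rejections as $S$ if
$$P_{(1)}\le\frac{\varepsilon}{8m}\qquad\text{or}\qquad\varepsilon B\ge4\hat k. \tag{4.5}$$
Otherwise it rejects nothing. We denote by $F$ the event that (4.5) fails.

The rule depends only on $m$, $\delta$ and $\varepsilon$. By Lemma 1(ii), its expected number of rejections under the complete null satisfies
$$E_0V\le m\cdot\frac{\varepsilon}{8m}\cdot2+\frac\varepsilon4E_0B=\frac\varepsilon2. \tag{4.6}$$

Let $K=\sum_i\nu_i1\{Y_i>c\}$ be the number of true discoveries of the oracle. Put
$$M(\varepsilon)=\inf\big\{E[K;A^c]:\ P_0(A)\le\varepsilon\big\}.$$
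Here and below, $A$ is an event determined by the data. Thus $M(\varepsilon)$ is the expected number of oracle discoveries lost by the best global test of size $\varepsilon$, chosen with knowledge of $p$ and $u$.

The next four lemmas show that (4.5) does almost as well without this knowledge. In them $\varepsilon>0$, and $\Lambda=\log L_{p,w}$ is computed at the true parameters.

**Lemma 3** *For every sample, $e^\Lambda\lesssim(1+s)^2\log^2(e/p)\log^2(ew)\,B$.*

**Proof.** Let $\gamma=1/(8+8s)$. Take $p'\in[(1+\gamma)p,(1+2\gamma)p]$ and $w'\in[w,(1+\gamma)w]$. Then $p'\ell_{w'}\ge p\ell_w$ and $1-p'\ge(1-4\gamma p)(1-p)$. Therefore
$$L_{p',w'}\ge(1-4\gamma p)^mL_{p,w}\ge L_{p,w}/2 .$$
This rectangle has weight at least a constant times $\gamma^2/\{\log^2(e/p)\log^2(ew)\}$. □

We treat separately the samples with one signal and those with several.

**Lemma 4** *Let $b^2=2\log(8m/\varepsilon)$. Let $H$ be the event that $N=1$ and that the only signal has $c<Y_i\le b$. If $P_0(A)\le\varepsilon$, then $P(A\cap H)\lesssim s/w$.*

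**Proof.** We have $P(A\cap H)=p(1-p)^{m-1}E_0[Q;A]$, where $Q=\sum_i\ell(Y_i)1\{c<Y_i\le b\}$. Moreover,
$$E_0Q\le\frac{m(b-c)_+}w,\qquad \operatorname{Var}_0Q\le\frac{2m}{w^2}\int_0^be^{y^2}\phi(y)\,dy\lesssim\frac{me^{b^2/2}}{w^2}=\frac{8m^2}{\varepsilon w^2}.$$
By (2.1), $c^2\ge2\log(1/2p)$. Hence $b^2-c^2\le2\log(16s/\varepsilon)$, and so $(b-c)_+^2\le32s/\varepsilon$. It follows that $E_0Q^2\lesssim m^2(1+s)/(\varepsilon w^2)$. The Cauchy–Schwarz inequality gives
$$P(A\cap H)\lesssim e^{-s}\sqrt{1+s}\;s/w\lesssim s/w.\qquad\square$$

The next proof uses Theorem 1 of [3]. It states that if independent real random variables have densities bounded by $d_1,\dots,d_n$, then their sum has a density bounded by $\sqrt e\,(\sum_j d_j^{-2})^{-1/2}$.

**Lemma 5** *Suppose that $w\ge2$ and $D\ge1/w$, and let $\kappa=sD$. For every interval $I$,*
$$E[K;\,N\ge2,\ \Lambda\in I]\lesssim s\,|I|\,\frac{\log w}{w^2}\,\min\{\kappa,\kappa^{-1/2}\}.$$

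**Proof.** Since $1/w\le D\le e^{-z^2/2}$, we have $z^2\le2\log w$. The absolute value of a signal, conditioned to exceed $c$, has density at most
$$\frac{\phi(z)}{w\bar\Phi(z)}\le d:=\frac{1+z}w,\qquad\text{and}\qquad d^2\lesssim\frac{\log w}{w^2}.$$
Write $\Lambda=\sum_iW(Y_i)$, where $W=\log(1-p+p\ell)$. For $y>c$ we have $p\ell(y)\ge1-p$, and therefore $W'(y)\ge\rho y/2\ge y/4$.

Condition on the labels, on the set of the $K$ signals exceeding $c$, and on all other observations. The remaining $K$ terms of $\Lambda$ are independent, and each has density at most $4d/c$.

A sum of two such terms satisfies a better bound. In polar coordinates on $\{y_1,y_2>c\}$,
$$\frac{\partial}{\partial r}\{W(r\cos\theta)+W(r\sin\theta)\}\ge r/4 .$$
The part of this region where $W(y_1)+W(y_2)$ lies in an interval of length $t$ therefore has area at most $2\pi t$. So the sum has density at most $2\pi d^2$. When $K\ge2$, we group the terms into pairs and apply [3]. The conditional density of $\Lambda$ is then $O(d^2/\sqrt K)$.

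Let $P^*$ denote probability given $\nu_1=1$ and $Y_1>c$. By symmetry, the quantity to be bounded equals $sD\,P^*(N\ge2,\Lambda\in I)$. It is thus at most a constant times
$$sD|I|\Big\{\frac dc\,P^*(K=1,N\ge2)+d^2E^*[K^{-1/2};K\ge2]\Big\}. \tag{4.7}$$
Under $P^*$ the variable $K-1$ is Binomial$(m-1,pD)$. Hence $P^*(K\ge2)\le\kappa$ and $E^*(1/K)\le1/\kappa$. The expectation in (4.7) is therefore at most $\min\{\kappa,\kappa^{-1/2}\}$. Also
$$P^*(K=1,N\ge2)\le(m-1)pt_2(1-pD)^{m-2}\lesssim s\,\frac cw\,e^{-\kappa}.$$
Since $1/w\le d$, the first term of (4.7) is $O(s|I|d^2\kappa e^{-\kappa})$. Both terms satisfy the required bound. □

**Lemma 6** *If $P_0(A)\le\varepsilon$, then $E[K;A\cap F]\lesssim s/w$. Consequently,*
$$E[K;F]\le M(\varepsilon)+O(s/w).$$

**Proof.** If $w<2$ or $D<1/w$, then $EK=sD\le2s/w$ and there is nothing to prove. Otherwise put
$$\lambda=\log\frac{s}{(1+s)w^2\varepsilon}.$$
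Since $K=0$ when $N=0$, the following four cases cover all contributions.

- *$N=1$.* On $F$ all $Y_i$ are at most $b$. By Lemma 4 the contribution is $O(s/w)$.

- *$\hat k>(1+s)w$.* By Lemma 1(i) and $EN^2\le s(1+s)$, the contribution is at most $E(N\hat k)/\{(1+s)w\}\lesssim s/w$.

- *$\Lambda\le\lambda$.* A change of measure gives $P(A,\Lambda\le\lambda)\le e^\lambda\varepsilon$. By the Cauchy–Schwarz inequality, the contribution is at most $\{s(1+s)e^\lambda\varepsilon\}^{1/2}=s/w$.

- *$N\ge2$, $\hat k\le(1+s)w$ and $\Lambda>\lambda$.* On $F$ we now have $B<4(1+s)w/\varepsilon$. Also $\log(e/p)\lesssim c^2\le2w^2\log w$. Lemma 3 therefore confines $\Lambda$ to a fixed interval of length $O(\log w+|\log s|)$. Since $s/w\le\kappa\le s$, this length is $O(\log w+|\log\kappa|)$. By Lemma 5 the contribution is $O(sw^{-2}\log^2w)=O(s/w)$.

For the last statement, write $E[K;F]\le E[K;A^c]+E[K;A\cap F]$ and take the infimum over $A$. □

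We can now prove the main result. Let
$$\Psi(\varepsilon)=R_{opt}+\tfrac12\,\delta(1-p)^m\varepsilon+M(\varepsilon).$$

**Theorem 2** *Let $m\ge1$, $\delta\ge1$ and $\varepsilon\in[0,1]$, and let $\psi$ be any rule with null level $\varepsilon$. For all $p\le1/2$ and $u>0$,*
$$R(G_\varepsilon)\le\Psi(\varepsilon)+O(s/w)\qquad\text{and}\qquad R(\psi)\ge\Psi(\varepsilon)-O(s/w). \tag{4.8}$$
*In particular, with an absolute constant,*
$$R(G_\varepsilon)\le\Big\{1+O\Big(\frac1{\sqrt{\log(1+u)}}\Big)\Big\}R(\psi). \tag{4.9}$$

**Proof.** If $\varepsilon=0$, both rules almost surely reject nothing. Their risk is $s=st_2+M(0)$, and (4.8) follows from (2.2). Let $\varepsilon>0$.

Consider first $G_\varepsilon$. By (4.6) and Lemma 1(i),
$$\delta EV\le\tfrac12\delta(1-p)^m\varepsilon+O(s/w).$$
A signal missed by $G_\varepsilon$ either has $Y_i\le c$, or exceeds $c$ and is missed by $S$, or is counted in $K1_F$. Lemmas 2 and 6 give $ET\le st_2+M(\varepsilon)+O(s/w)$. This proves the first inequality.

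Now consider $\psi$, and let $A$ be the event that it makes a rejection. On $\{N=0\}$ every rejection is false, so
$$EV\ge(1-p)^m\varepsilon. \tag{4.10}$$
If $w<2$, this suffices, because then $R_{opt}+M(\varepsilon)\le2s\lesssim s/w$. Let $w\ge2$. We have
$$T\ge K1_{A^c}+\#\{\text{signals with }Y_i\le c\}-\#\{\text{rejected signals with }Y_i\le c\}.$$

The expected number of signals with $c-2<Y_i\le c$ is at most $2s/w$. If $Y_i\le c-2$, then $c^2-Y_i^2\ge4$. Since $\rho\ge3/4$, this gives $\ell(Y_i)\le\delta f/2$, that is,
$$P(\nu_i=1\mid X)\le\tfrac12\delta\,P(\nu_i=0\mid X).$$
The expected number of rejected signals with $Y_i\le c-2$ is therefore at most $\delta EV/2$. Altogether,
$$R(\psi)\ge\tfrac12\delta EV+st_2+E[K;A^c]-2s/w .$$
The second inequality follows from (4.10), (2.2) and the definition of $M$. Finally, (4.9) follows from (4.8), (2.2) and $R(\psi)\ge R_{opt}$. □

**Remark 2.** The competitor $\psi$ may have been designed for the true $p$ and $u$. To first order, this knowledge is useful only for choosing the null level. By (4.6), the null level of $G_\varepsilon$ is also at most half that of $\psi$.

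**Corollary 1** *(i) A family of parameter sequences with $u\to\infty$ admits a common asymptotically optimal rule if and only if, for some sequence $\varepsilon_m$,*
$$\delta(1-p)^m\varepsilon_m+M(\varepsilon_m)=o(R_{opt})$$
*along each member of the family. In that case $G_{\varepsilon_m}$ is such a rule.*

*(ii) For every sequence of rules and every sequence $p_m$, there is a sequence $u_m$ satisfying (A) along which $R/R_{opt}\to\infty$.*

**Proof.** Part (i) follows from (4.8) and (2.2). For (ii), fix $m$. The risk of a rule is bounded below by a positive number not depending on $u$. This follows from (4.10) if its null level is positive, and otherwise its risk equals $s$. On the other hand, $R_{opt}\to0$ and $(\log v)/u\to0$ as $u\to\infty$. It remains to take $u_m$ large enough. □

## 5. Limits of adaptation to the signal magnitude

In this section $\delta=1$ and $m\to\infty$, and implied constants may depend on the parameter sequences. We write $w_j=\sqrt{1+u_j}$.

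To evaluate $M$ on the verge of detectability, put
$$\xi(y)=\{\log p\ell(y)\}_+=\frac u2\Big(\frac{y^2}{w^2}-C_m\Big)_+,\qquad C_m=\frac2u\log\frac wp,\qquad \Xi=\sum_i\nu_i\xi(Y_i).$$

**Lemma 7** *(i) The event $\{\sum_{i=1}^m\xi(Y_i)\ge s+\log(1/\varepsilon)\}$ has $P_0$-probability at most $\varepsilon$.*

*(ii) If $P_0(A)\le\varepsilon$ and $t>0$, then $P\big(A,\ \Xi+N\le\log(1/\varepsilon)-2t\big)\le2e^{-t}$.*

**Proof.** Part (i) follows from $E_0e^{\xi(Y_1)}\le1+p$ and Markov's inequality.

For (ii), note that $\log(1-p+p\ell)\le\xi+1$. Hence $\Lambda\le\Xi+N+\Lambda_0$, where $\Lambda_0$ is the contribution of the null coordinates. Since $Ee^{\Lambda_0}=1$, we have $P(\Lambda_0>t)\le e^{-t}$. A change of measure gives $P(A,\Lambda\le\log(1/\varepsilon)-t)\le e^{-t}$. Add the two bounds. □

We first consider a growing number of signals.

**Theorem 3** *Assume that $p_1\to0$, $mp_1\to\infty$ and $2\log(1/p_1)/u_1\to C\in(0,\infty)$. Let $u_2\ge u_1$ and*
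$$\Gamma=mp_1u_1J,\qquad J=E(Z^2-C)_+ .$$

*(i) If $\limsup(\log u_2)/\Gamma<1$, then $G_{1/w_2}$ is asymptotically optimal, uniformly over $p\in[p_1,1/2]$ and $u\in[u_1,u_2]$.*

*(ii) If $\liminf(\log u_2)/\Gamma>1$, then every rule with $R=O(R_{opt})$ at $(p_1,u_2)$ has $ET\sim mp_1$ at $(p_1,u_1)$. That is, its limiting power there is zero.*

**Proof.** (i) Let $\varepsilon=1/w_2$ and $s_1=mp_1$. Eventually $\varepsilon\le s/w$ over the whole range. By Theorem 2 and (2.2), it suffices to show that $M(\varepsilon)=o(s\min\{1,c/w\})$ uniformly.

Take for $A$ the event in Lemma 7(i) built from $(p_1,u_1)$. For these parameters $C_m\to C$. With $\zeta(y)=(y^2/w_1^2-C_m)_+$, we have $A=\{\sum_i\zeta(Y_i)\ge t\}$. For some fixed $\eta>0$ and all large $m$,
$$t=2(s_1+\log w_2)/u_1\le(1-2\eta)s_1J .$$
Choose a fixed $\theta>0$ so small that, for large $m$,
$$1-Ee^{-\theta(Z^2-C_m)_+}\ge(1-\eta)\theta J .$$
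Since $w\ge w_1$, each coordinate satisfies $Ee^{-\theta\zeta(Y_i)}\le1-p(1-\eta)\theta J$. A coordinate known to be a signal satisfies
$$Ee^{-\theta\zeta(w|Z|)}\le e^{\theta C_m}(1+2\theta w^2/w_1^2)^{-1/2}=O(w_1/w).$$
The exponential Markov inequality and $s\ge s_1$ now give
$$M(\varepsilon)\le s\,P(A^c\mid\nu_1=1)=O\Big(s\,\frac{w_1}w\,e^{-\eta\theta Js}\Big).$$
This is $o(s)$. It is also $o(sc/w)$, because $w_1^2=O(\log(1/p_1))=O(c^2+\log s)$.

(ii) Let $A$ be the event that the rule makes a rejection, and let $\varepsilon=P_0(A)$. We may assume that $\varepsilon>0$. By (4.10) and (2.2) at $(p_1,u_2)$,
$$e^{-2s_1}\varepsilon=O(s_1c_2/w_2),$$
where the oracle threshold satisfies $c_2^2=O(\log w_2+u_1)$. Since $s_1+u_1=o(\Gamma)$, for some $\eta>0$ we eventually have
$$\log(1/\varepsilon)\ge(1-o(1))\log w_2\ge(1+\eta)\Gamma/2 .$$
At $(p_1,u_1)$ the law of large numbers gives $\Xi+N=(1+o_P(1))\Gamma/2$. Lemma 7(ii) with $t=\eta\Gamma/8$ then shows that $P(A)\to0$. Hence $E[N;A]\le\{EN^2\,P(A)\}^{1/2}=o(s_1)$, which proves the claim. □

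When the expected number of signals stays bounded, adaptation already has a price for polynomial values of $u$. Let $Z_0,Z_1,\dots$ be standard normal and let $\Pi$ be Poisson with mean $s_0$, all independent.

**Theorem 4** *Assume that $mp\to s_0\in(0,\infty)$ and $u_1\le u_2$. Assume also that $\log u_j/\log m\to a_j<\infty$ with $a_2>0$, and that $2\log m/u_1\to C\in[0,\infty)$. Define*
$$r^*=\begin{cases}1+e^{-s_0}\Big(\sqrt{\dfrac{2+a_2}{2+a_1}}-1\Big),&C=0,\\[3mm]1+\dfrac{P\big(Z_0^2>C,\ \sum_{j=0}^{\Pi}(Z_j^2-C)_+\le a_2C/2\big)}{P(Z_0^2\le C)},&C>0.\end{cases}$$
*Every rule with $R=O(R_{opt})$ at $u_2$ has $\liminf R/R_{opt}\ge r^*$ at $u_1$. The rule $G_{1/w_2}$ is asymptotically optimal at $u_2$ and has $R/R_{opt}\to r^*$ at $u_1$.*

**Proof.** We first show that, at $u=u_1$,
$$1+M(\varepsilon)/R_{opt}\to r^*\qquad\text{whenever }\varepsilon=m^{-a_2/2+o(1)}. \tag{5.11}$$

Let $C=0$, and take $b$ from Lemma 4. Then
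$$c^2\sim(2+a_1)\log m,\qquad b^2\sim(2+a_2)\log m,\qquad b/w\to0,\qquad R_{opt}\sim s\sqrt{2/\pi}\,c/w .$$
The event $\{Y_{(1)}>b\}$ has $P_0$-probability at most $\varepsilon$, so
$$M(\varepsilon)\le s\,P(c<w|Z|\le b)\,\{1-pP(w|Z|>b)\}^{m-1}.$$
Lemma 4 gives
$$M(\varepsilon)\ge s\,P(c<w|Z|\le b)\,(1-p)^{m-1}-O(s/w).$$
Both bounds equal $se^{-s_0}\sqrt{2/\pi}\,(b-c)_+/w+o(R_{opt})$. This proves (5.11) for $C=0$.

Let $C>0$. The variable $K$ is bounded in $L^2$. The two parts of Lemma 7, with $t=\sqrt{\log m}$, therefore yield
$$E[K;\ \Xi+N\le\log(1/\varepsilon)-2t]-o(1)\ \le\ M(\varepsilon)\ \le\ E[K;\ \Xi<s+\log(1/\varepsilon)].$$
The pair $(K,2\Xi/u)$ converges in law to
$$\Big(\sum_{j=1}^\Pi1\{Z_j^2>C\},\ \sum_{j=1}^\Pi(Z_j^2-C)_+\Big).$$
Also $2\log(1/\varepsilon)/u\to a_2C/2>0$, and the second component has no atom at this point. By uniform integrability and the Poisson identity $E\,\Pi g(\Pi)=s_0Eg(\Pi+1)$, both bounds converge to $s_0$ times the probability in the numerator of $r^*-1$. Since $R_{opt}\to s_0P(Z_0^2\le C)$, (5.11) follows.

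A rule with $R=O(R_{opt})$ at $u_2$ has null level at most $m^{-a_2/2+o(1)}$, by (4.10). Since $M$ is nonincreasing, Theorem 2 and (5.11) give the lower bound.

For $\varepsilon=1/w_2$, the middle term of $\Psi$ is $o(R_{opt})$ at both magnitudes. Theorem 2 and (5.11) bound the limiting risk ratio of $G_\varepsilon$ by $r^*$ at $u_1$. Applied with $u_1$ replaced by $u_2$, they bound it by $1$ at $u_2$. □

**Remark 3.** Take $mp=1$, $u_1=\log^2m$ and $u_2=m$. By Theorem 2 of [5], a fixed threshold which is optimal at $u_2$ has limiting risk ratio $\sqrt{3/2}\approx1.225$ at $u_1$. The best value over all rules is $r^*\approx1.083$.

Finally, we show that the exponent in Theorem 1 is sharp for rules which also handle extreme sparsity.

**Corollary 2** *Suppose a rule is asymptotically optimal at $p=1/m$, $u=\log m$. Then $R/R_{opt}\to\infty$ along every sequence with $p\to0$, $mp\ge\log m$ and $\liminf(\log u)/(mp)>2$.*

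**Proof.** Let $\varepsilon$ be the null level of the rule. For $C=2$ we have $r^*>1$ for every $a_2>0$. Theorem 2, (5.11) and the monotonicity of $M$ therefore force $\log(1/\varepsilon)=o(\log m)$.

Along the second sequence, (4.10) gives $R\ge e^{-(1+o(1))s}$. There $c^2=O(\log w)$. By (2.2), $R_{opt}\lesssim sc/w\le e^{-(1+\eta)s}$ for some $\eta>0$ and all large $m$. □

**Remark 4.** A bound on $u$ which is exponential in $mp$ appears as a technical assumption in Theorem 4 of [5], where the level may depend on $u$. Corollary 2 shows that when $u$ is unknown, a bound of this form is unavoidable for rules which adapt to all levels of sparsity.

## 6. Discussion

The dependence of the optimal level on the signal magnitude, found in [5], has two sources. When at least one signal is present, the discoveries reveal enough about their size to set the level. When none is present, the data say nothing about $u$. False rejections on this event must nevertheless be rare compared with the oracle risk, which tends to zero as $u$ grows. Making them rare costs power against weak signals. Theorem 2 shows that this is the only first-order trade-off in the model.

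We assumed that $\delta\ge1$. If $\delta<1$, one can use the rules designed for $\delta=1$, since their risk only decreases. When (A) holds and $\log\delta=o(\log v)$, Theorem 1 of [5] shows that the oracle risks for the two losses are asymptotically equal. Asymptotic optimality then carries over.

We do not claim that the remainder in Theorem 2 has the best possible order. On the verge of detectability with polynomial sparsity and fixed $\delta$, it gives a relative error $O(1/\sqrt{\log m})$, whereas BH tuned for that regime attains $O(1/\log m)$ [12]. Our proofs also use the normal distribution of the effects and a known noise variance. Whether one parameter still suffices when the shape of the distribution of effects is unknown remains open.

## References

[1] Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.*, **52**. arXiv:2109.13601.

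[2] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B*, **57**, 289–300.

[3] Bobkov, S. G. and Chistyakov, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, **199**, 100–106.

[4] Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Ann. Statist.*, **39**, 1551–1579.

[5] Bogdan, M., Chakrabarti, A. and Ghosh, J. K. (2009). Bayes oracle and the asymptotic optimality of the multiple testing procedures under sparsity. Technical Report 09-02, Department of Statistics, Purdue University.

[6] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

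[7] Cohen, A. and Sackrowitz, H. B. (2005). Characterization of Bayes procedures for multiple endpoint problems and inadmissibility of the step-up procedure. *Ann. Statist.*, **33**, 145–158.

[8] Datta, J. and Ghosh, J. K. (2013). Asymptotic properties of Bayes risk for the horseshoe prior. *Bayesian Anal.*, **8**, 111–132.

[9] Finner, H. and Roters, M. (2002). Multiple hypotheses testing and expected number of type I errors. *Ann. Statist.*, **30**, 220–238.

[10] Frommlet, F., Chakrabarti, A., Murawska, M. and Bogdan, M. (2010). Asymptotic Bayes optimality under sparsity for generally distributed effect sizes under the alternative. arXiv:1005.4753.

[11] Ghosh, P. and Chakrabarti, A. (2026). Asymptotic Bayes optimality under sparsity of the Gavrilov–Benjamini–Sarkar step-down testing procedure. arXiv:2607.03719.

[12] Neuvial, P. and Roquain, E. (2012). On false discovery rate thresholding for classification under sparsity. *Ann. Statist.*, **40**, 2572–2600.

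[13] Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, **41**, 1397–1409.
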